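\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{indentfirst}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Monotone Forward-Backward SDEs Driven by L\'evy Processes:\\ Noncausal Coefficients, Weak Domination\\ and Application to LQ Problems}
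\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fully coupled forward-backward stochastic differential equations with L\'evy noise, delays and advancements (FBSDELDAs). Xu, Tang and Meng solved them under domination-monotonicity conditions and two causality restrictions: the forward equation does not anticipate its own state, and the backward equation has no delay in its own unknowns. We allow monotone coefficients that are Lipschitz functionals of the whole solution, with one coupling dominated in a weak sense. We prove that well-posedness of just one of the two decoupled equations then implies well-posedness of the coupled system. Hence either causality restriction can be removed, for every horizon and delay. Both can be removed when the delay is below an explicit bound independent of the horizon, but not in general. Weak domination is also necessary for solvability throughout a class of functional coefficients defined by linear operators, if the dominating operator has rank at least two. For a generic continuous deterministic weight on the forward or the backward state in the monotonicity condition, even a single row, only the terminal coefficient needs domination. We apply the results to two linear-quadratic (LQ) problems with lagged cross terms.
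\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}, and coupled forward-backward equations (FBSDEs) to Antonelli \cite{An}. Lipschitz continuity alone does not make an FBSDE solvable. Hu and Peng \cite{HP}, Yong \cite{Yo} and Peng and Wu \cite{PW} reached arbitrary horizons by combining monotonicity with the method of continuation. Yu \cite{Yu} allowed the monotonicity to degenerate, provided that one coupling is dominated by the quantity which the monotonicity controls. Mean-field and nonlinear forms of this idea are developed in \cite{TY,BHTY}.

For L\'evy noise, the basic tool is the representation by Teugels martingales \cite{NS,BEE}. With time lags, the direction of the lag matters. An SDE with delay, and its dual, the anticipated BSDE of Peng and Yang \cite{PY}, are well posed on every horizon. A BSDE whose generator depends on the \emph{past} of its solution can have no solution or many, as Delong and Imkeller \cite{DI} showed.

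Our model equation has both lags in all variables of both equations:
\begin{equation}\label{model}
\left\{\begin{aligned}
dx&=b(t,\theta,\theta_-,\theta_+)\,dt+\sigma(t,\theta,\theta_-,\theta_+)\,dW+\sum_i g^{(i)}(t,\theta,\theta_-,\theta_+)\,dH^{(i)},\\
dy&=f(t,\theta,\theta_-,\theta_+)\,dt+z\,dW+\sum_i k^{(i)}dH^{(i)},\qquad t\in[0,T],\\
x(0)&=\Psi(y(0)),\quad y(T)=\Phi(x(T)),\quad
\theta=\Lambda\text{ on }[-\delta,0),\quad \theta=0\text{ on }(T,T+\delta].
\end{aligned}\right.
\end{equation}
Here $\theta=(x,y,z,k)$, $\theta_-(t)=\theta(t-\delta)$ and $\theta_+(t)=\E[\theta(t+\delta)\,|\,\mathcal F_t]$. The process $W$ is a Brownian motion, and the $H^{(i)}$ are the Teugels martingales of an independent L\'evy process.

The closest earlier result is Theorem 3.1 of Xu, Tang and Meng \cite{XTM}. It gives unique solvability and two estimates under domination-monotonicity conditions. It requires that $\Psi$ is constant, that $b,\sigma,g$ do not depend on $x_+$, and that $f$ does not depend on $(y_-,z_-,k_-)$. Its proof uses the well-posedness of both decoupled equations. The recent mean-field theorem of Wu \cite{Wu} allows nonlinear domination, but keeps both causality restrictions and assumes small Lipschitz constants in the lagged variables. Coupled systems with time-delayed generators are solved in \cite{ACD,AM} without monotonicity, for a small horizon or Lipschitz constant. Yang and Yu \cite{YY} treat delays and advancements on an infinite horizon under a randomized monotonicity condition.

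We improve the theorem of \cite{XTM} in two directions.

\emph{Causality.} Theorem \ref{main} covers monotone coefficients that are Lipschitz maps from the solution space to the data space and have one weakly dominated coupling. It needs only \emph{one} decoupled equation to be well posed, and it does not matter which. In \eqref{model}, under these conditions, either causality restriction can be dropped with no smallness assumption. Both can be dropped for $\delta$ below an explicit bound independent of $T$ (Corollary \ref{lags}), but not for all $\delta$ (Remark \ref{examples}).

\emph{Domination.} Weak domination is an inequality along It\^o processes, with an arbitrarily small loss in a stronger norm. Theorem \ref{iff} shows that it is necessary and sufficient for unique solvability throughout a class defined by linear operators, if the dominating operator has rank at least two. The counterexamples in that theorem are functional equations and need not have the form \eqref{model}. We give exact tests for the operators in Case 2 of \cite{XTM} when the matrices are deterministic, and for those in Case 1 when the matrices are constant and have no anticipated part. As a consequence, for generic deterministic weights on $x$ or on $y$, none of $b,\sigma,g,f$ needs domination if $\Phi$ is dominated (Corollary \ref{generic}).

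The main step is a nonlinear duality argument: under monotonicity, \emph{existence} for one decoupled equation gives an \emph{estimate} for the unknown of the other. It is a partial-variable form of the known principle that a metrically regular monotone map is strongly regular \cite{DR}. Several other tools are borrowed. Continuation comes from \cite{HP,PW}, and the necessity proof is in the spirit of converse passivity theorems \cite{KS}. The tests use Ehrling's compactness argument, the kernel representation familiar from \cite{YoV}, and a subspace recursion modelled on geometric control theory \cite{Wo}. The role of irregular weights is akin to that of roughness in Norris-type lemmas \cite{HaP}.

Section 2 fixes notation and treats the decoupled equations. Section 3 proves the main theorem and then studies weak domination. Section 4 contains the LQ applications.

\section{Notations and Preliminaries}

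Let $W$ be a $d$-dimensional Brownian motion. Take an independent real L\'evy process whose L\'evy measure has an exponential moment away from the origin, and let $\mathbb F=(\mathcal F_t)$ be the augmented filtration of the two processes. List the components of $W$ and the nonzero Teugels martingales as $N=(N^1,N^2,\dots)$. We use two facts from \cite{NS,BEE}. First, $\ip{N^i}{N^j}_t=\delta_{ij}t$. Second, every $\xi\in L^2(\mathcal F_T)$ equals $\E\xi+\sum_i\int_0^Tc^i\,dN^i$ for a predictable $c$ with $\E\int_0^T\sum_i|c^i|^2dt<\infty$.

We write $c\,dN=\sum_ic^idN^i$, $\zeta=(z,k)$ and $\Sigma=(\sigma,g)$. Integrands are taken in their predictable versions, so left limits are not displayed. We use the following Hilbert spaces, all with norm $\|\cdot\|$ and inner product $\ip\cdot\cdot$.

$\bullet$ $\mathbb L$ and $\mathbb M$: the predictable processes in $L^2(dt\otimes d\mathbb P)$ with values in $\R^n$ and $l^2(\R^n)$, respectively.

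$\bullet$ $\cX=\mathbb L\times L^2(\mathcal F_T;\R^n)$, $\quad\cY=\R^n\times\mathbb L\times\mathbb M$, $\quad\cH=\cX\times\cY$.

For $(\psi,b,\Sigma)\in\cY$ and $(F,\xi)\in\cX$, solve
\[
x(t)=\psi+\int_0^tb\,ds+\int_0^t\Sigma\,dN,\qquad
y(t)=\xi+\int_t^TF\,ds-\int_t^T\zeta\,dN .
\]
This defines bounded linear operators
\[
\cI(\psi,b,\Sigma)=X:=(x,x(T))\in\cX,\qquad
\mathcal J(F,\xi)=Y:=(y(0),y,\zeta)\in\cY .
\]
Let $\cD_x,\cD_y$ be their ranges and $\cD=\cD_x\times\cD_y$, with elements $\theta=(X,Y)$. Both operators are injective by the next lemma, so we may put $\partial X=(\psi,b,\Sigma)$ and $\partial Y=(F,\xi)$. We need two more norms:
\[
\|X\|_\cD=\|\partial X\|,\quad \|Y\|_\cD=\|\partial Y\|,\qquad
\|X\|_\cS^2=\E\sup_t|x(t)|^2,\quad \|Y\|_\cS^2=\E\sup_t|y(t)|^2+\|\zeta\|^2 .
\]
For pairs, the squares are added. Then $\cD$ is a Hilbert space under $\|\cdot\|_\cD$, and $\|\cdot\|_\cS$ is the solution norm of \cite{XTM}. The constant $K$ may change from line to line.

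\begin{lem}\label{basic}
The operators $\cI$ and $\mathcal J$ are injective, have dense ranges, and satisfy $\mathcal J=\cI^*$, that is,
\begin{equation}\label{dual}
\ip X{\partial Y}=\ip{\partial X}Y .
\end{equation}
For $Z$ in $\cD_x$, $\cD_y$ or $\cD$, and with $K$ depending only on $T$,
\begin{equation}\label{interp}
\|Z\|\le K\|Z\|_\cS,\qquad \|Z\|_\cS^2\le K\|Z\|\,\|Z\|_\cD .
\end{equation}
\end{lem}

\begin{proof}
It\^o's formula for $\ip xy$ gives \eqref{dual}. If $dw=a\,dt+c\,dN$ with $a\in\mathbb L$ and $c\in\mathbb M$, It\^o's formula for $|w|^2$ gives
\begin{equation}\label{energy}
|w(0)|^2+\|c\|^2=\E|w(T)|^2-2\ip wa .
\end{equation}
If $X=0$, then \eqref{energy} gives $\psi=0$ and $\Sigma=0$, hence $b=0$. If $Y=0$, then $y=-\int_0^\cdot F\,ds$ vanishes, so $F=0$ and $\xi=0$. Thus both operators are injective. Being adjoint to each other, they have dense ranges.

The first inequality in \eqref{interp} is clear. By the Burkholder--Davis--Gundy inequality, the stochastic integral in the expansion of $|w|^2$ has expected supremum at most $\frac12\E\sup|w|^2+K\|c\|^2$. Therefore
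\[
\E\sup_t|w(t)|^2\le K\big(|w(0)|^2+\|c\|^2+\|w\|\,\|a\|\big).
\]
Since $\|Z\|\le K\|Z\|_\cD$, this gives the second inequality for $Y$. For $X$, use \eqref{energy} as well.
\end{proof}

A \emph{coefficient} is a map $\Gamma=(\bF,\bB):\cD\to\cH$, with components $\bF=(-f,\Phi)$ and $\bB=(\Psi,b,\Sigma)$. Each component may depend on the whole of $\theta$. Our general equation is
\begin{equation}\label{gen}
\partial X=\bB(X,Y),\qquad \partial Y=\bF(X,Y).
\end{equation}
Whenever we refer to \eqref{model}, its coefficients have the usual measurability, are square integrable at zero and are uniformly Lipschitz, with $g$ measured in $l^2$. The history $\Lambda$ is deterministic and square integrable. Then \eqref{model} is a case of \eqref{gen}, with $\Lambda$ absorbed into $\Gamma$, and each of its solutions with finite $\cS$-norm lies in $\cD$.

Define the residual $\cR=(\cR_b,\cR_f):\cD\to\cH$ by
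\[
\cR_b(\theta)=\bF(\theta)-\partial Y,\qquad \cR_f(\theta)=\partial X-\bB(\theta).
\]
For a pair $\theta,\bar\theta$, a hat denotes a difference: $\wh\theta=\theta-\bar\theta$, $\wh\cR=\cR(\theta)-\cR(\bar\theta)$, and so on. The \emph{decoupled forward equation is well posed} if, for every $Y\in\cD_y$, the map $\cR_f(\cdot,Y):\cD_x\to\cY$ has a Lipschitz inverse, with a constant independent of $Y$. For the backward equation we ask the same of $\cR_b(X,\cdot):\cD_y\to\cX$.

The following criteria are standard. Put $\|w\|_\gamma^2=\E\int_0^Te^{-2\gamma t}|w(t)|^2dt$.

\begin{lem}\label{dec}
{\rm(i)} Suppose $(m+1)^2\le2\gamma$ and, whenever $Y=\bar Y$,
\[
\wh\Psi=0,\qquad \max\{\|\wh b\|_\gamma,\|\wh\Sigma\|_\gamma\}\le m\|\wh x\|_\gamma .
\]
Then the decoupled forward equation is well posed.

{\rm(ii)} Suppose $1+m^2\le\gamma$ and, whenever $X=\bar X$,
\[
\wh\Phi=0,\qquad \|\wh f\|_{-\gamma}\le m\|(\wh y,\wh\zeta)\|_{-\gamma}.
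\]
Then the decoupled backward equation is well posed.
\end{lem}

\begin{proof}
(i) If $\partial X=(0,b,\Sigma)$, It\^o's formula gives $2\gamma\|x\|_\gamma^2\le2\|x\|_\gamma\|b\|_\gamma+\|\Sigma\|_\gamma^2$. Hence
\[
(\sqrt{2\gamma+1}-1)\|x\|_\gamma\le\max\{\|b\|_\gamma,\|\Sigma\|_\gamma\}.
\]
For $\rho\in\cY$, the map $X\mapsto\cI(\bB(X,Y)+\rho)$ therefore contracts $\|x\|_\gamma$. Along its Picard iterates the values of $\bB$ form a Cauchy sequence, so the iterates converge in $\cD_x$ to a fixed point. Fixed points for $\rho$ and $\bar\rho$ satisfy $\|\wh x\|_\gamma\le K\|\wh\rho\|$. The equation then gives $\|\wh X\|_\cD\le K\|\wh\rho\|$.

(ii) If $\partial Y=(F,0)$, It\^o's formula gives $\gamma\|y\|_{-\gamma}^2+\|\zeta\|_{-\gamma}^2\le\gamma^{-1}\|F\|_{-\gamma}^2$. Argue as in (i) with the norm $\|(y,\zeta)\|_{-\gamma}$.
\end{proof}

If $w$ vanishes outside $[0,T]$, a time shift and Jensen's inequality give, for all real $\gamma$,
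\begin{equation}\label{shift}
\|w_-\|_\gamma\le e^{-\gamma\delta}\|w\|_\gamma,\qquad \|w_+\|_\gamma\le e^{\gamma\delta}\|w\|_\gamma .
\end{equation}

\section{FBSDELDAs with weak domination-monotonicity conditions}

\subsection{Unique solvability}

Define the \emph{dissipation}
\[
D=D(\theta,\bar\theta)=\ip{\wh\bF}{\wh X}-\ip{\wh\bB}{\wh Y}=\ip{\wh\cR}{\wh\theta},
\]
where the last equality follows from \eqref{dual}. Define also the two coupling increments
\[
\beta_f(\theta,\bar\theta)=\|\bB(X,Y)-\bB(X,\bar Y)\|,\qquad
\beta_b(\theta,\bar\theta)=\|\bF(X,Y)-\bF(\bar X,Y)\| .
\]
The inequalities below are required for all $\theta,\bar\theta\in\cD$.

\begin{ass}\label{A1}
There is $L>0$ with $\|\wh\Gamma\|\le L\|\wh\theta\|_\cS$.
\end{ass}

\begin{ass}\label{A2}
(i) (Monotonicity) $D\ge0$.

(ii) (Weak domination) For $\beta=\beta_f$ or for $\beta=\beta_b$, and for every $\varepsilon>0$, there is $C_\varepsilon$ with
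\[
\beta\le\varepsilon\|\wh\theta\|_\cD+C_\varepsilon\sqrt D .
\]
\end{ass}

Our last assumption replaces causality. Fix $\kappa>0$. Call the forward equation \emph{solvable} if for all $(X,Y)\in\cD$ and $\rho\in\cY$ there is $Z\in\cD_x$ with
\[
\cR_f(X+Z,Y)=\cR_f(X,Y)+\rho,\qquad \|Z\|_\cD\le\kappa\|\rho\| .
\]
Call it \emph{stable} if
\[
\|\wh X\|\le\kappa\big(\|\cR_f(X,\bar Y)-\cR_f(\bar X,\bar Y)\|+D(\theta,\bar\theta)^{1/2}\big).
\]
For the backward equation, exchange the roles of $X$ and $Y$ and use $\cR_b$.

\begin{ass}\label{A3}
Both of the following hold.

(i) The forward equation is stable or the backward equation is solvable.

(ii) The backward equation is stable or the forward equation is solvable.
\end{ass}

A well-posed decoupled equation is both stable and solvable. So \emph{Assumption \ref{A3} holds as soon as one decoupled equation is well posed}.

\begin{rmk}
(i) We read the conditions of \cite{XTM} as they are used in the proof there, along processes and in mean square. Their Case 1 gives $D\ge\mu\|Q\wh Y\|^2$ and $\beta_f\le K\|Q\wh Y\|$, with $\mu>0$ and a bounded linear operator $Q$. Their Case 2 gives $D\ge v\|P\wh X\|^2$ and $\beta_b\le K\|P\wh X\|$, with $v>0$. Thus Assumption \ref{A2} holds even with $\varepsilon=0$. Both decoupled equations are well posed there, so Theorem \ref{main} contains \cite[Theorem 3.1]{XTM}.

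(ii) The case $D\le0$ reduces to ours on replacing $Y$ by $-Y$ and $\bF$ by $-\bF$.
\end{rmk}

\begin{thm}\label{main}
Under Assumptions \ref{A1}--\ref{A3}, the map $\cR:\cD\to\cH$ is a bijection and
\begin{equation}\label{apriori}
\|\wh\theta\|_\cD\le K\|\wh\cR\|\qquad\text{for all }\theta,\bar\theta\in\cD .
\end{equation}
In particular, \eqref{gen} has a unique solution $\theta\in\cD$. If $\bar\theta\in\cD$ solves \eqref{gen} for any other coefficient $\bar\Gamma$, then
\begin{equation}\label{ests}
\|\theta\|_\cS\le K\|\Gamma(0)\|,\qquad
\|\theta-\bar\theta\|_\cS\le K\|\Gamma(\bar\theta)-\bar\Gamma(\bar\theta)\| .
\end{equation}
The constant $K$ depends only on $T$, $L$, $\kappa$ and the function $\varepsilon\mapsto C_\varepsilon$.
\end{thm}

\begin{cor}\label{lags}
Let \eqref{model} satisfy Assumption \ref{A2}. Let $\ell$ be a Lipschitz constant of $b$ and $\Sigma$ in each of $x$ and $x_-$, and let $\ell_+$ be one in $x_+$. The conclusions of Theorem \ref{main} hold, whatever the horizon, in each of these cases:

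{\rm(a)} $b,\sigma,g$ do not depend on $x_+$;

{\rm(b)} $f$ does not depend on $(y_-,z_-,k_-)$;

{\rm(c)} $\delta\le2(1+2\ell+e\ell_+)^{-2}$.
\end{cor}

The proofs rest on four lemmas, in all of which Assumptions \ref{A1} and \ref{A2}(i) are in force. The map $\cR:\cD\to\cH$ is Lipschitz, so there is $\lambda=\lambda(T,L)>0$ with
\begin{equation}\label{lam}
\|\cR(\theta+h)-\cR(\theta)\|\,\|h\|\le\lambda\|h\|_\cD^2,\qquad\theta,h\in\cD .
\end{equation}
Write $\theta_m=(X_m,Y_m)=\frac12(\theta+\bar\theta)$. The first lemma says that $\cR$ behaves like a skew-adjoint operator when tested against a direction of small dissipation.

\begin{lem}\label{mid}
We have $D(\theta_m,\bar\theta)\le\frac12D(\theta,\bar\theta)$. Moreover, for every $h\in\cD$,
\begin{equation}\label{skew}
\big|\ip{\cR(\theta_m+h)-\cR(\theta_m)}{\wh\theta}+\ip{\wh\cR}h\big|
\le4\lambda\|h\|_\cD^2+\tfrac32D(\theta,\bar\theta).
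\end{equation}
\end{lem}

\begin{proof}
Put $\Delta=\cR(\theta_m+h)-\cR(\theta_m)$ and $q=\cR(\theta_m)-\frac12(\cR(\theta)+\cR(\bar\theta))$. Monotonicity between $\theta_m+h$ and each of $\bar\theta,\theta$ gives
\[
\ip{\Delta+q\pm\tfrac12\wh\cR}{h\pm\tfrac12\wh\theta}\ge0 .
\]
Expanding and using \eqref{lam}, we get
\[
\big|\ip{\Delta+q}{\wh\theta}+\ip{\wh\cR}h\big|\le2\ip qh+2\lambda\|h\|_\cD^2+\tfrac12D .
\]
The right side is also nonnegative with $-h$ in place of $h$, so $2\ip qh\le2\lambda\|h\|_\cD^2+\frac12D$. The choice $h=0$ gives $|\ip q{\wh\theta}|\le\frac12D$. These three bounds prove \eqref{skew}. Finally, $D(\theta_m,\bar\theta)=\frac12\ip q{\wh\theta}+\frac14D\le\frac12D$.
\end{proof}

Put $\beta_f^*=\beta_f(\theta,\bar\theta)+\beta_f(\theta_m,\bar\theta)$, and define $\beta_b^*$ in the same way.

\begin{lem}\label{comp}
Parts {\rm(i)} and {\rm(ii)} of Assumption \ref{A3} imply, respectively,
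\begin{equation}\label{XY}
\|\wh X\|^2\le K(\|\wh\cR\|+\beta_f^*)\|\wh\theta\|_\cD,\qquad
\|\wh Y\|^2\le K(\|\wh\cR\|+\beta_b^*)\|\wh\theta\|_\cD .
\end{equation}
\end{lem}

\begin{proof}
Each of $\|\wh\theta\|$, $\|\wh\cR\|$, $\beta_f^*$ and $\beta_b^*$ is at most $K\|\wh\theta\|_\cD$. Also $D\le K\|\wh\cR\|\,\|\wh\theta\|_\cD$.

Suppose that the forward equation is stable. Since
\[
\cR_f(X,\bar Y)-\cR_f(\bar X,\bar Y)=\wh\cR_f+\bB(X,Y)-\bB(X,\bar Y),
\]
we get $\|\wh X\|\le\kappa(\|\wh\cR\|+\beta_f+\sqrt D)$. Squaring gives the first estimate.

Suppose instead that the backward equation is solvable. Let $s=(12\lambda\kappa^2)^{-1}$ and choose $Z\in\cD_y$ with
\[
\cR_b(X_m,Y_m+Z)-\cR_b(\theta_m)=s\wh X,\qquad\|Z\|_\cD\le\kappa s\|\wh X\| .
\]
Set $U=\bB(X_m,Y_m+Z)-\bB(\theta_m)$. For $h=(0,Z)$ we have $\cR(\theta_m+h)-\cR(\theta_m)=(s\wh X,-U)$. Thus \eqref{skew} gives
\begin{equation}\label{step}
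s\|\wh X\|^2\le\ip U{\wh Y}+\|\wh\cR\|\,\|Z\|+4\lambda\|Z\|_\cD^2+\tfrac32D .
\end{equation}
Let $r=\bB(\theta_m)-\bB(X_m,\bar Y)$, so that $\|r\|\le\beta_f^*$. Monotonicity between $(X_m,Y_m+Z)$ and $(X_m,\bar Y)$ reads $\ip{U+r}{Z+\frac12\wh Y}\le0$. With \eqref{lam}, this yields
\[
\ip U{\wh Y}\le2\lambda\|Z\|_\cD^2+\beta_f^*\big(2\|Z\|+\|\wh Y\|\big).
\]
Insert this into \eqref{step}. Since $6\lambda\|Z\|_\cD^2\le\frac s2\|\wh X\|^2$ and $\|Z\|\le K\|\wh\theta\|_\cD$, the first estimate follows.

The second estimate is symmetric. If the backward equation is stable, then $\|\wh Y\|\le\kappa(\|\wh\cR\|+\beta_b+\sqrt D)$. If the forward equation is solvable, choose $h=(Z,0)$ with $\|Z\|_\cD\le\kappa s\|\wh Y\|$ and $\cR(\theta_m+h)-\cR(\theta_m)=(-U,s\wh Y)$, where now
\[
U=\bF(\theta_m)-\bF(X_m+Z,Y_m),\qquad r=\bF(\bar X,Y_m)-\bF(\theta_m).
\]
Monotonicity gives $\ip{U+r}{Z+\frac12\wh X}\le0$, and the same computation applies.
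\end{proof}

Call a function $p(\theta,\bar\theta)\ge0$ \emph{negligible} if for every $\varepsilon>0$ there is $K_\varepsilon$ such that $p\le\varepsilon\|\wh\theta\|_\cD+K_\varepsilon\|\wh\cR\|$ for all pairs. Sums and constant multiples of negligible functions are negligible. By Young's inequality, if $p$ is negligible, then so is $(p\|\wh\theta\|_\cD)^{1/2}$. In particular $\sqrt D$ is negligible.

\begin{lem}\label{half}
Let Assumption \ref{A3} hold. If $\|\wh X\|$ or $\|\wh Y\|$ is negligible, then \eqref{apriori} holds.
\end{lem}

\begin{proof}
By symmetry, suppose that $\|\wh X\|$ is negligible. By \eqref{interp}, so is $\|\wh X\|_\cS$, and hence so is $\beta_b^*\le\frac32L\|\wh X\|_\cS$. By \eqref{XY} and \eqref{interp}, $\|\wh Y\|$ and $\|\wh Y\|_\cS$ are negligible. Since $\|\wh\theta\|_\cD\le\|\wh\cR\|+L\|\wh\theta\|_\cS$, the norm $\|\wh\theta\|_\cD$ is itself negligible. Take $\varepsilon=\frac12$.
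\end{proof}

Assumption \ref{A3} need not survive a scaling of the coefficients. The continuation argument below therefore uses only its consequence \eqref{apriori}.

\begin{lem}\label{cont}
If \eqref{apriori} holds, then $\cR$ is a bijection.
\end{lem}

\begin{proof}
Let $\cR^0(\theta)=(X-\partial Y,\partial X+Y)$ and $\cR^\alpha=\alpha\cR+(1-\alpha)\cR^0$ for $\alpha\in[0,1]$. The map $\cR-\cR^0:\cD\to\cH$ has a Lipschitz constant $L'=L'(T,L)$. We claim that
\begin{equation}\label{unif}
\|\wh\theta\|_\cD\le K'\|\wh\cR^\alpha\|\qquad\text{uniformly in }\alpha .
\end{equation}
By \eqref{apriori}, $\|\wh\theta\|_\cD\le K\|\wh\cR^\alpha\|+KL'(1-\alpha)\|\wh\theta\|_\cD$. This proves the claim on some interval $[\alpha_0,1]$ with $\alpha_0<1$. For $\alpha\le\alpha_0$ we have $\ip{\wh\cR^\alpha}{\wh\theta}\ge(1-\alpha_0)\|\wh\theta\|^2$, so $\|\wh\theta\|\le K\|\wh\cR^\alpha\|$. By \eqref{interp},
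\[
\|\wh\theta\|_\cD\le\|\wh\cR^\alpha\|+K\|\wh\theta\|_\cS
\le\|\wh\cR^\alpha\|+K\|\wh\cR^\alpha\|^{1/2}\|\wh\theta\|_\cD^{1/2},
\]
and \eqref{unif} follows.

The equation $\cR^0(\theta)=(\rho_1,\rho_2)$ is equivalent to
\[
(1+\cI^*\cI)\partial X=\rho_2+\cI^*\rho_1,\qquad\partial Y=X-\rho_1 ,
\]
so $\cR^0$ is bijective. Suppose $\cR^\alpha$ is bijective and $0<\tau\le\min\{1-\alpha,(2K'L')^{-1}\}$. For every $\rho\in\cH$, the map
\[
\theta\mapsto(\cR^\alpha)^{-1}\big(\rho-\tau(\cR-\cR^0)(\theta)\big)
\]
is a contraction of $\cD$. Hence $\cR^{\alpha+\tau}$ is bijective. Finitely many steps reach $\alpha=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose Assumption \ref{A2}(ii) holds for $\beta_f$. Apply it to $(\theta,\bar\theta)$ and to $(\theta_m,\bar\theta)$. By the first assertion of Lemma \ref{mid}, $\beta_f^*$ is negligible. By Lemma \ref{comp}, so is $\|\wh X\|$. If the assumption holds for $\beta_b$, the same argument shows that $\|\wh Y\|$ is negligible. Lemmas \ref{half} and \ref{cont} now give \eqref{apriori} and bijectivity. For \eqref{ests}, compare the solution with $0$ and with $\bar\theta$, and note that $\|\cR(0)\|=\|\Gamma(0)\|$ and $\|\cR(\bar\theta)\|=\|\Gamma(\bar\theta)-\bar\Gamma(\bar\theta)\|$.
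\end{proof}

\begin{proof}[Proof of Corollary \ref{lags}]
Assumption \ref{A1} follows from \eqref{shift}. For $\gamma>0$, the displayed bound in Lemma \ref{dec}(i) holds with $m=2\ell+\ell_+e^{\gamma\delta}$. In case (a), take $\ell_+=0$ and $\gamma$ large. In case (c), take $\gamma=1/\delta$. In case (b), \eqref{shift} gives the bound in Lemma \ref{dec}(ii) with $m$ independent of $\gamma>0$. In each case one decoupled equation is well posed.
\end{proof}

\begin{rmk}\label{examples}
In (i) and (ii), $n=1$, $T=2\delta$, and $\Sigma,\Psi,\Phi,\Lambda$ vanish.

(i) \emph{The other decoupled equation may be ill posed.} Let $b=-y$ and $f=-\delta^{-1}y_--\delta^{-2}x$. Then $D\ge\frac34\|\wh y\|^2=\frac34\beta_f^2$, so Corollary \ref{lags}(a) applies. Yet the backward equation with $x=0$ is solved by every multiple of $y(t)=\min\{1,2-t/\delta\}$, with $\zeta=0$.

(ii) \emph{Assumption \ref{A3} cannot be omitted.} Let $b=\delta^{-1}x_+$ and $f=-\delta^{-1}y_-$. Then $D=\beta_f=\beta_b=0$. Every multiple of $x(t)=\min\{t,\delta\}$, with $Y=0$, is a solution.

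(iii) \emph{If $\beta_f+\beta_b\le C\sqrt D$, then Assumption \ref{A3} is necessary for \eqref{apriori}.} Indeed, \eqref{apriori} for the pair $(X,\bar Y),(\bar X,\bar Y)$ gives
\[
\|\wh X\|\le K\big(\|\cR_f(X,\bar Y)-\cR_f(\bar X,\bar Y)\|+\beta_b(\bar\theta,\theta)\big).
\]
So the forward equation is stable. By symmetry, so is the backward equation.
\end{rmk}

\subsection{The exact domination condition}

Let $Q,\wt Q$ be bounded linear operators from $\cY$ to Hilbert spaces. Write $\wt Q\prec Q$ if for every $\varepsilon>0$ there is $C_\varepsilon$ with
\[
\|\wt QY\|\le\varepsilon\|Y\|_\cD+C_\varepsilon\|QY\|,\qquad Y\in\cD_y .
\]
Equivalently, $\wt QY_j\to0$ for every bounded sequence in $\cD_y$ with $QY_j\to0$. For operators $P,\wt P$ on $\cX$, define $\wt P\prec P$ in the same way using $\cD_x$. Consider the conditions
\begin{align}
D&\ge\|Q\wh Y\|^2,&\beta_f&\le C\big(\|Q\wh Y\|+\|\wt Q\wh Y\|\big)\quad\text{for some }C,\label{c1}\\
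D&\ge\|P\wh X\|^2,&\beta_b&\le C\big(\|P\wh X\|+\|\wt P\wh X\|\big)\quad\text{for some }C.\label{c2}
\end{align}
The two cases of \cite{XTM} have $\wt Q=0$ and $\wt P=0$. The next theorem says which further terms can be admitted.

\begin{thm}\label{iff}
Let $\wt Q$ have rank at least two. Equation \eqref{gen} is uniquely solvable for every $\Gamma$ satisfying Assumptions \ref{A1}, \ref{A3} and \eqref{c1} if and only if $\wt Q\prec Q$. The same statement holds for $P,\wt P$ and \eqref{c2}.
\end{thm}

\begin{proof}
Sufficiency follows from Theorem \ref{main}. For necessity, we first construct skew-adjoint operators. For $a\ne0$ and $c$ in a Hilbert space, put
\[
S_{a,c}z=\|a\|^{-2}\big(\ip az c-\ip cz a\big).
\]
This operator is skew-adjoint, and $S_{a,c}a=c$ if $a\perp c$. Next suppose that
\begin{equation}\label{hump}
a_j\rightharpoonup0,\qquad c_j\rightharpoonup0,\qquad\inf_j\|a_j\|>0,\qquad\ip{a_j}{c_j}\to0 .
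\end{equation}
Fix an orthonormal basis of the closed span of these vectors. Along a subsequence, there are projections $\pi_j$ onto disjoint finite blocks of the basis with $(1-\pi_j)a_j\to0$ and $(1-\pi_j)c_j\to0$. Then $S=\sum_j\pi_jS_{a_j,c_j}\pi_j$ is bounded and skew-adjoint, and $Sa_j-c_j\to0$ along that subsequence.

Suppose $\wt Q\prec Q$ fails. Then there are $\varepsilon>0$ and $Y_j$ with $\|Y_j\|_\cD=1$, $QY_j\to0$ and $\|\wt QY_j\|\ge\varepsilon$. We may assume $Y_j\rightharpoonup Y_\infty$ in $\cD_y$, so $QY_\infty=0$. We shall choose vectors $w_j$ and set $X_j=\cI\wt Q^*w_j$. By \eqref{dual},
\begin{equation}\label{pair}
\ip{X_j}{\partial Y}=\ip{w_j}{\wt QY},\qquad Y\in\cD_y .
\end{equation}

\textbf{Case 1}: $\wt QY_\infty\ne0$. Replace every $Y_j$ by $Y_\infty$. By the rank condition and the density of $\cD_y$, there is a nonzero $w\in\wt Q\cD_y$ orthogonal to $\wt QY_\infty$. Take $w_j=w$. By \eqref{pair}, $X_j\ne0$ and $X_j\perp\partial Y_j$.

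\textbf{Case 2}: $\wt QY_\infty=0$. Replace $Y_j$ by $Y_j-Y_\infty$, so that $Y_j\rightharpoonup0$ and $\|Y_j\|_\cD\le2$. Take $w_j=\wt QY_{k(j)}$, with $k(j)\ge j$ so large that $|\ip{w_j}{\wt QY_j}|\le1/j$. By \eqref{pair}, $\|X_j\|\ge\varepsilon^2/2$ and $\ip{X_j}{\partial Y_j}\to0$. So both $(\wt QY_j,w_j)$ and $(X_j,\partial Y_j)$ satisfy \eqref{hump}.

In either case we obtain bounded skew-adjoint operators $S_1,S_2$ such that, along a subsequence,
\[
S_1\wt QY_j-w_j\to0,\qquad S_2X_j-\partial Y_j\to0 .
\]
Define
\[
\bB(\theta)=-Q^*QY+\wt Q^*S_1\wt QY,\qquad\bF(\theta)=S_2X .
\]
Assumption \ref{A1} and \eqref{c1} hold, with $D=\|Q\wh Y\|^2$. Both decoupled equations are trivially well posed. However, $\cR(X_j,Y_j)\to0$, while $\|\wt QY_j\|\ge\varepsilon$. By the open mapping theorem, the bounded linear map $\cR:\cD\to\cH$ is not bijective. Adding a suitable constant to $\Gamma$ therefore gives an equation in the class that is not uniquely solvable.

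For \eqref{c2}, exchange the roles of $X$ and $Y$, and use $\bF=P^*PX+\wt P^*S_1\wt PX$ and $\bB=S_2Y$.
\end{proof}

We now decide the relation $\prec$ for concrete operators. Case 2 of \cite{XTM} with deterministic matrices uses
\begin{equation}\label{P}
PX=\big(Ax+\bar Ax_+,\;Gx(T)\big),
\end{equation}
where $A(\cdot),\bar A(\cdot)$ are bounded and measurable. For $s\in[0,T]$ and a deterministic $u\in H^1(0,T;\R^n)$, extended by zero after $T$, put
\[
p_s(u)=\int_s^T|A(t)u(t)+\bar A(t)u(t+\delta)|^2dt+|Gu(T)|^2 .
\]

\begin{thm}\label{testX}
Let $P,\wt P$ have the form \eqref{P} with deterministic matrices, and let $p_s,\wt p_s$ be the associated forms. Then $\wt P\prec P$ if and only if, for all $s\in[0,T]$ and $u\in H^1(0,T;\R^n)$,
\begin{equation}\label{ker}
p_s(u)=0\quad\Longrightarrow\quad\wt p_s(u)=0 .
\end{equation}
\end{thm}

\begin{proof}
Let $\partial X=(\psi,b,\Sigma)$. There are square-integrable kernels $b^i(s,t)$, $s<t$, predictable in $s$, with
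\[
b(t)=\E b(t)+\sum_i\int_0^tb^i(s,t)\,dN^i(s).
\]
For elementary $b$ this is martingale representation, and the general case follows by isometry. By the stochastic Fubini theorem,
\[
x(t)=u^0(t)+\sum_i\int_0^tu^i_s(t)\,dN^i(s),\qquad
u^0=\E x,\quad u_s^i(t)=\Sigma^i(s)+\int_s^{t\vee s}b^i(s,r)\,dr .
\]
The process $x_+(t)$ has the same expansion with $u^0(t+\delta)$ and $u_s^i(t+\delta)$, the stochastic integral still ending at $t$. Put $n_s(u)=|u(s)|^2+\int_s^T|u'|^2dt$. The It\^o isometry gives
\begin{equation}\label{fib}
\|X\|_\cD^2=n_0(u^0)+\sum_i\E\int_0^Tn_s(u_s^i)\,ds,\qquad
\|PX\|^2=p_0(u^0)+\sum_i\E\int_0^Tp_s(u_s^i)\,ds,
\end{equation}
and likewise for $\wt P$. Note that $p_s(u)$ and $\wt p_s(u)$ are jointly continuous in $(s,u)$, for the uniform norm on $u$.

Assume \eqref{ker}. We claim that for every $\varepsilon>0$ there is $C_\varepsilon$ with $\wt p_s\le\varepsilon n_s+C_\varepsilon p_s$ for all $s$. Otherwise there are $s_j,u_j$ with $n_{s_j}(u_j)=1$, $\wt p_{s_j}(u_j)\ge\varepsilon$ and $p_{s_j}(u_j)\to0$. We may take $u_j$ constant on $[0,s_j]$, so that $(u_j)$ is bounded in $H^1$. Along a subsequence, $s_j\to s$ and $u_j\to u\in H^1$ uniformly. Then $p_s(u)=0$ and $\wt p_s(u)\ge\varepsilon$, contradicting \eqref{ker}. The claim and \eqref{fib} give $\wt P\prec P$.

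Conversely, suppose $p_s(u)=0<\wt p_s(u)$. Let intervals $J\subset[0,T]$ shrink to $s$, and take
\[
x(t)=|J|^{-1/2}u(t)\int_0^t\mathbf 1_J\,dN^1 .
\]
By \eqref{fib}, $\|X\|_\cD$ stays bounded and $\|PX\|^2=|J|^{-1}\int_Jp_r(u)\,dr\to0$, while $\|\wt PX\|^2\to\wt p_s(u)>0$.
\end{proof}

Call a bounded measurable $A:[0,T]\to\R^{m\times n}$ \emph{rigid} if on no interval $J\subset[0,T]$ of positive length is there a nonzero $u\in H^1(J;\R^n)$ with $Au=0$ a.e. For example, $A$ is rigid if it is injective on a set that meets every interval in positive measure. Such a set can have arbitrarily small measure.

\begin{cor}\label{generic}
Consider \eqref{model} in one of the cases {\rm(a)--(c)} of Corollary \ref{lags}. In place of Assumption \ref{A2}, suppose that for $w=x$ or for $w=y$, and for some $c>0$,
\begin{equation}\label{rig}
D\ge c\big(\|A\wh w+\bar A\wh w_+\|^2+\E|\wh\Phi|^2\big),
\end{equation}
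where $A,\bar A$ are bounded and deterministic and $A$ is rigid. Then $\cR$ is bijective, and \eqref{apriori} and \eqref{ests} hold for some $K$. No domination of $b,\sigma,g$ or $f$ is required.

For every $m\ge1$, the rigid functions contain a dense $G_\delta$ subset of $C([0,T];\R^{m\times n})$.
\end{cor}

\begin{proof}
Assumptions \ref{A1} and \ref{A3} hold by the proof of Corollary \ref{lags}, and $D\ge0$. Suppose $A(t)u(t)+\bar A(t)u(t+\delta)=0$ a.e.\ on $(s,T)$. Rigidity gives $u=0$ on $(s\vee(T-\delta),T)$, and then on $(s,T)$ by backward induction. Apply Theorem \ref{testX} with $G=0$ and $\wt PX=(x,0)$ to the It\^o process $\wh w$. Its initial value, drift and martingale integrand have norms at most $K\|\wh\theta\|_\cD$. With \eqref{rig}, this gives
\[
\|\wh w\|\le\varepsilon\|\wh\theta\|_\cD+C_\varepsilon\sqrt D\qquad\text{for every }\varepsilon>0 .
\]
If $w=x$, then $\beta_b\le K\|\wh x\|+\|\wh\Phi\|$, so Theorem \ref{main} applies. If $w=y$, then $\|\wh y\|$ and $\|\wh y(T)\|\le\|\wh\cR\|+\|\wh\Phi\|$ are negligible. By \eqref{energy},
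\[
|\wh y(0)|^2+\|\wh\zeta\|^2\le\|\wh y(T)\|^2+2\|\wh y\|\,\|\wh\theta\|_\cD .
\]
Hence $\|\wh Y\|$ is negligible, and Lemmas \ref{half} and \ref{cont} apply.

For the last assertion, take a compact interval $J\subset[0,T]$ with distinct rational endpoints, and $k\in\mathbb N$. Let $Z_{J,k}$ be the set of continuous $A$ for which some $u$ satisfies $Au=0$ on $J$, $\max_J|u|=1$ and $\|u\|_{H^1(J)}\le k$. These sets cover the continuous nonrigid functions. They are closed because $H^1(J)$ embeds compactly in $C(J)$.

Given $A$ and $\eta>0$, form $A_j$ by adding $\eta(\sin jt,\sin2jt,\dots,\sin njt)$ to the first row. Suppose infinitely many $A_j$ lie in $Z_{J,k}$. Along a subsequence, the corresponding $u_j$ converge uniformly to some $u\ne0$. By the Riemann--Lebesgue lemma,
\[
0=\int_J|A_ju_j|^2dt\longrightarrow\int_J|Au|^2dt+\frac{\eta^2}2\int_J|u|^2dt>0,
\]
a contradiction. So each $Z_{J,k}$ has empty interior, and Baire's theorem applies.
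\end{proof}

In Case 1 of \cite{XTM} the operator also involves $\zeta$. Then weak domination gains something even for constant matrices. Let
\begin{equation}\label{Q}
QY=By+C\zeta,\qquad\wt QY=\wt By+\wt C\zeta,
\end{equation}
where $(B,C)$ and $(\wt B,\wt C)$ are constant bounded linear maps on $\R^n\times l^2(\R^n)$, the first with values in $\R^m$. Put $E_0=\R^n$ and
\[
V_k=\{(a,v)\in E_k\times l^2(E_k):Ba+Cv=0\},\qquad E_{k+1}=\{a:(a,v)\in V_k\text{ for some }v\}.
\]
The spaces $E_k$ decrease until they stabilize, so $E_{n+1}=E_n$.

\begin{thm}\label{testY}
For the operators \eqref{Q}, $\wt Q\prec Q$ if and only if $\ker C\subset\ker\wt C$ and $V_n\subset\ker(\wt B,\wt C)$.
\end{thm}

\begin{proof}
Assume the two inclusions. Let $(Y_j)$ be bounded in $\cD_y$ with $QY_j\to0$. Then $\sup_{j,t}\E|y_j(t)|^2<\infty$. Let $\pi_k$ be the projection onto $E_k^\perp$. We show by induction that $\|\pi_ky_j\|\to0$; this is trivial for $k=0$. If it holds for $k$, It\^o's formula for $(T-t)|\pi_ky_j(t)|^2$ gives
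\[
\E\int_0^T(T-t)|\pi_k\zeta_j|^2dt\le\|\pi_ky_j\|^2+2T\|\pi_ky_j\|\,\|Y_j\|_\cD\to0 .
\]
The restriction of $(B,C)$ to $E_k\times l^2(E_k)$ has finite rank, so
\[
\operatorname{dist}((a,v),V_k)\le K\big(|Ba+Cv|+|\pi_ka|+|\pi_kv|\big).
\]
Hence $\operatorname{dist}((y_j,\zeta_j),V_k)\to0$ in $L^2((0,T-\eta)\times\Omega)$ for each $\eta\in(0,T)$. With the uniform bound on $\E|y_j(t)|^2$, this gives $\|\pi_{k+1}y_j\|\to0$.

Taking $k=n$ shows that $\wt QY_j\to0$ in $L^2((0,T-\eta)\times\Omega)$. The first inclusion gives $|\wt Cv|\le K|Cv|$, so $|\wt QY_j|\le K(|y_j|+|QY_j|)$ pointwise. Using this on $(T-\eta,T)$, we get $\limsup_j\|\wt QY_j\|^2\le K\eta$. Let $\eta\downarrow0$.

Conversely, let $\wt Q\prec Q$. For $v\in\ker C$, take $\zeta=\eta^{-1/2}v\mathbf 1_{(T-\eta,T]}$ and $y=\int_0^\cdot\zeta\,dN$. Then $\|Y\|_\cD=|v|$. As $\eta\downarrow0$ we have $QY\to0$ and $\|\wt QY\|\to|\wt Cv|$. So $\wt Cv=0$. This also handles the elements $(0,v)$ of $V_n$.

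Now let $(a,v)\in V_n$ with $a\ne0$. Since $E_{n+1}=E_n$, there is a linear map $M:E_n\to l^2(E_n)$ with graph in $V_n$ and $Ma=v$. Solve $dy=My\,dN$, $y(0)=a$, in $E_n$. Then $QY=0$, hence $\wt QY=0$. Mean-square continuity at $t=0$ gives $\wt Ba+\wt Cv=0$.
\end{proof}

For example, let $QY=(c^\top y,\ \zeta^1-My)$ with $c\in\R^n$ and $M\in\R^{n\times n}$. Then $E_n=\bigcap_{j<n}\ker(c^\top M^j)$. Under the Kalman rank condition $E_n=\{0\}$, the operator $\wt QY=(y,\zeta^1)$ is admissible in \eqref{c1}.

\section{Applications in linear quadratic problems}

Consider the controlled system
\[
dx=(A_0x+\bar A_0x_-+B_0u+\bar B_0u_-)\,dt+(A_1x+\bar A_1x_-+B_1u+\bar B_1u_-)\,dN,\qquad x(0)=a,
\]
with $x=0$ and $u=0$ outside $[0,T]$. Controls are predictable and square integrable. All coefficients are bounded and predictable, and those with index $1$ map into $l^2(\R^n)$. We write the system as $\partial X=\mathsf AX+\mathsf Bu+(a,0,0)$. It is well posed by Lemma \ref{dec}(i).

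\subsection{LQ control with a lagged cross term}

We minimize
\begin{equation}\label{cost}
J(u)=\frac12\E\Big[\ip{Gx(T)}{x(T)}+\int_0^T\big(\ip{Qx}x+\ip{Ru}u+2\ip{Sx}u+2\ip{S'x}{u_-}\big)dt\Big].
\end{equation}
The weights are bounded, $G$ is $\mathcal F_T$-measurable, the others are predictable, and $G,Q,R$ are symmetric. The last term pairs the present state with a past control. It is absent from \cite{XTM}. Put
\[
\mathsf QX=(Qx,Gx(T)),\qquad\mathsf SX=Sx+(S'x)_+,\qquad
\mathsf Q_\circ=\mathsf Q-\mathsf S^*R^{-1}\mathsf S,\qquad\mathsf A_\circ=\mathsf A-\mathsf BR^{-1}\mathsf S .
\]
The Hamiltonian system is
\begin{equation}\label{ham}
\partial X=\mathsf A_\circ X-\mathsf BR^{-1}\mathsf B^*Y+(a,0,0),\qquad
\partial Y=\mathsf A_\circ^*Y+\mathsf Q_\circ X .
\end{equation}
When $S'\ne0$, it generally violates both causality restrictions.

\begin{thm}
Suppose $R\ge rI$ with $r>0$, and $\mathsf Q_\circ\ge0$. There is $\delta_0>0$, depending only on $r$ and the bounds of the coefficients and weights, such that the following holds for every $T$. If $\delta\le\delta_0$ or $S'=0$, then \eqref{ham} has a unique solution, and $u=-R^{-1}(\mathsf B^*Y+\mathsf SX)$ is the unique optimal control.
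\end{thm}

\begin{proof}
Here $D=\|\mathsf Q_\circ^{1/2}\wh X\|^2+\|R^{-1/2}\mathsf B^*\wh Y\|^2$, so Assumption \ref{A2} holds. By \eqref{shift} with $\gamma=1/\delta$, the operator $\mathsf A_\circ$ satisfies the bound in Lemma \ref{dec}(i), with $m$ depending only on the stated quantities. Take $\delta_0=2(m+1)^{-2}$. If $S'=0$, the same bound holds for every $\gamma>0$. In both cases the decoupled forward equation is well posed, and Theorem \ref{main} applies.

Let the control $u+w$ have state $X+Z$, so that $\partial Z=\mathsf AZ+\mathsf Bw$. By \eqref{dual} and \eqref{ham}, the part of $J(u+w)-J(u)$ that is linear in $w$ equals
\[
\ip{\mathsf QX+\mathsf S^*u}Z+\ip{Ru+\mathsf SX}w=\ip Y{\partial Z-\mathsf AZ-\mathsf Bw}=0 .
\]
Hence
\[
2\big(J(u+w)-J(u)\big)=\ip{\mathsf Q_\circ Z}Z+\|R^{1/2}(w+R^{-1}\mathsf SZ)\|^2\ge0 .
\]
Equality forces $w=-R^{-1}\mathsf SZ$, and so $\partial Z=\mathsf A_\circ Z$. Then $Z=0$ and $w=0$.
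\end{proof}

\begin{rmk}
Some restriction on $\delta$ is needed. Take $dx=u\,dt$, $a=0$, $T=2\delta$ and $J(u)=\frac12\E\int_0^T|u(t)-\delta^{-1}x(t+\delta)|^2dt$. Then $R=1$, and $\mathsf Q_\circ\ge0$ by Jensen's inequality. Every multiple of $\mathbf 1_{[0,\delta]}$ is optimal.
\end{rmk}

\subsection{LQ equilibrium with a lagged externality}

Let $S=0$. Let $J(u;\bar u)$ be the cost \eqref{cost} with $u_-$ replaced by $\bar u_-$, for a given control $\bar u$. An \emph{equilibrium} is a control $u$ that minimizes $J(\cdot;u)$. The resulting system has a time-delayed generator, and no restriction on $\delta$ is needed.

\begin{thm}
Suppose $R\ge rI$ with $r>0$, and $\mathsf Q\ge c\,\mathsf S^*R^{-1}\mathsf S$ for some $c>\frac14$. For every $T$ and $\delta$ there is exactly one equilibrium. It is given by the unique solution of
\begin{equation}\label{eq}
\partial X=\mathsf AX+\mathsf Bu+(a,0,0),\qquad
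\partial Y=\mathsf A^*Y+\mathsf QX+\mathsf S^*u,\qquad u=-R^{-1}\mathsf B^*Y .
\end{equation}
\end{thm}

\begin{proof}
The functional $J(\cdot;\bar u)$ is convex. By \eqref{dual}, its gradient is $Ru+\mathsf B^*Y$, where $\partial Y=\mathsf A^*Y+\mathsf QX+\mathsf S^*\bar u$. This backward equation is well posed by Lemma \ref{dec}(ii). So equilibria correspond exactly to solutions of \eqref{eq}. For that system,
\[
D=\ip{\mathsf Q\wh X}{\wh X}+\ip{\mathsf S\wh X}{\wh u}+\ip{R\wh u}{\wh u}\ge\Big(1-\frac1{4c}\Big)r\|\wh u\|^2,
\qquad\beta_f=\|\mathsf B\wh u\| .
\]
The decoupled forward equation is the state equation, which is well posed. Theorem \ref{main} completes the proof.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACD} A. Aman, H. Coulibaly and J. Djordjevi\'c, General fully coupled forward backward stochastic differential equations with delayed generator, arXiv:2111.13973.
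\bibitem{AM} A. Aman and C. Manga, Asymptotic properties for fully coupled delayed forward-backward stochastic differential equations, arXiv:2606.19925.
\bibitem{An} F. Antonelli, Backward-forward stochastic differential equations, \emph{Ann. Appl. Probab.} 3 (1993), 777--793.
\bibitem{BEE} K. Bahlali, M. Eddahbi and E. Essaky, BSDE associated with L\'evy processes and application to PDIE, \emph{J. Appl. Math. Stoch. Anal.} 16 (2003), 1--17.
\bibitem{BHTY} A. Bensoussan, Z. Huang, S. Tang and S. C. P. Yam, On mean field monotonicity conditions from control theoretical perspective, arXiv:2412.05189.
\bibitem{DI} \L. Delong and P. Imkeller, Backward stochastic differential equations with time delayed generators---results and counterexamples, \emph{Ann. Appl. Probab.} 20 (2010), 1512--1536.
\bibitem{DR} A. L. Dontchev and R. T. Rockafellar, \emph{Implicit Functions and Solution Mappings}, Springer, 2009.
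\bibitem{HaP} M. Hairer and N. S. Pillai, Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths, \emph{Ann. Probab.} 41 (2013), 2544--2598.
\bibitem{HP} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995), 273--283.
\bibitem{KS} S. Z. Khong and A. van der Schaft, On the converse of the passivity and small-gain theorems for input-output maps, \emph{Automatica} 97 (2018), 58--63.
\bibitem{NS} D. Nualart and W. Schoutens, Chaotic and predictable representations for L\'evy processes, \emph{Stochastic Process. Appl.} 90 (2000), 109--122.
\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.
\bibitem{PW} S. Peng and Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999), 825--843.
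\bibitem{PY} S. Peng and Z. Yang, Anticipated backward stochastic differential equations, \emph{Ann. Probab.} 37 (2009), 877--902.
\bibitem{TY} R. Tian and Z. Yu, Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems, arXiv:2203.14654.
\bibitem{Wo} W. M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed., Springer, 1985.
\bibitem{Wu} H. Wu, Extended MF-AFBSDDEswCN and stochastic optimal controls of linear system, arXiv:2609.19779.
\bibitem{XTM} M. Xu, M. Tang and Q. Meng, A class of forward-backward stochastic differential equations driven by L\'evy processes and application to LQ problems, arXiv preprint, October 2023.
\bibitem{YY} X. Yang and Z. Yu, FBSDEs involving time delays and advancements on infinite horizon and LQ problems with delays, \emph{Systems Control Lett.} 161 (2022).
\bibitem{Yo} J. Yong, Finding adapted solutions of forward-backward stochastic differential equations: method of continuation, \emph{Probab. Theory Related Fields} 107 (1997), 537--572.
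\bibitem{YoV} J. Yong, Well-posedness and regularity of backward stochastic Volterra integral equations, \emph{Probab. Theory Related Fields} 142 (2008), 21--77.
\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022).
\end{thebibliography}
\end{document}
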